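# A Short Proof of Consistency for Filtered Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Summary**

Marchette, Priebe, Rogers and Solka gave an $L_2$ consistency theorem for their filtered kernel estimator. It assumes a bounded kernel of order $p$, bandwidths with $h_j\to0$ and $nh_j\to\infty$, and an integrable $p$th derivative for each product of the density with a filtering function. We give a short proof under the same assumptions. A single inequality controls both the supremum and the integral of the absolute bias, and the product of the two bounds controls the integrated squared bias. The outcome is an explicit error bound for every sample size, obtained without asymptotic expansions, Fourier transforms or approximation arguments.

Keywords: Filtered Kernel Estimator, Consistency, Mean Integrated Squared Error, Finite Sample Bounds.

## 1. INTRODUCTION

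Let $x_1,\dots,x_n$ be independent observations from a density $\alpha$ on the real line, and write $K_h(u)=K(u/h)/h$. The estimator of Rosenblatt 1956 and Parzen 1962 averages the functions $K_h(x-x_i)$, and so smooths by the same amount everywhere. Marchette, Priebe, Rogers and Solka 1996 (henceforth MPRS) let several bandwidths $h_1,\dots,h_m>0$ share the work. They fix measurable filtering functions with

$$\rho_j\ge0,\qquad \sum_{j=1}^m\rho_j=1, \tag{1}$$

and define the filtered kernel estimator (FKE) by

$$\hat\alpha(x)=\frac1n\sum_{i=1}^n\sum_{j=1}^m\rho_j(x_i)\,K_{h_j}(x-x_i). \tag{2}$$

Their Theorem 1 says that, under the conditions recalled in Section 2, the FKE is $L_2$ consistent. That is, $\mathrm{MISE}(\hat\alpha)=E\int(\hat\alpha-\alpha)^2$ tends to zero whenever

$$h_j\to0,\qquad nh_j\to\infty\qquad (j=1,\dots,m). \tag{3}$$

Their argument replaces the squared bias and the variance by leading terms, expands each as a double sum over the filters, and shows that the resulting expression tends to zero. The discarded remainders are not estimated. In addition, the expression contains integrals of squared $p$th derivatives, which the hypotheses allow to be infinite (Example 1 below).

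We avoid squaring any derivative by applying to the bias $b$ the inequality

$$\int b^2\le\sup|b|\cdot\int|b|. \tag{4}$$

An integrable $p$th derivative is enough to bound each factor on the right.

The ingredients are classical for a single bandwidth. Bounding the bias through the integral form of Taylor's remainder goes back at least to Bretagnolle and Huber 1979; see Devroye and Györfi 1985 for the $L_1$ theory. Tsybakov 2009, Section 1.2, gives the single bandwidth form of our variance bound, together with a bias bound under an $L_2$ smoothness condition. Van Eeden 1985 studies the MISE when the density or its derivative has jumps. Closest in aim are the finite sample bounds of Hjort and Ushakov 1999, which are also expressed through the total variation of the density or a derivative, but are proved with characteristic functions. What we add is the observation that (4), with one window common to all the bandwidths, proves the theorem of MPRS directly.

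## 2. ASYMPTOTICS

Fix an integer $p\ge1$ and put $\mu_r=\int|t|^r|K(t)|\,dt$. We take $K$ to be bounded, with

$$\mu_0,\ \mu_p<\infty,\qquad \int K(t)\,dt=1,\qquad \int t^rK(t)\,dt=0\quad(0<r<p). \tag{5}$$

Then $\mu_{p-1}$ and $\int K^2$ are finite as well. The kernel may take negative values. The $p$th order kernels of MPRS satisfy (5) when their moments are read, as usual, as Lebesgue integrals. Write

$$f_j=\alpha\rho_j,\qquad h=\min_jh_j,\qquad H=\max_jh_j .$$

We use Taylor's formula with integral remainder. It is valid whenever the $p$th derivative exists everywhere and is integrable, because an everywhere differentiable function with integrable derivative is an indefinite integral of that derivative (Rudin 1987, Theorem 7.21).

**Theorem 1:** Let $K$ be bounded and satisfy (5), and suppose that each $f_j$ has a $p$th derivative which is in $L_1$. Put $V=\sum_j\int|f_j^{(p)}|$. Then for every $n$ and all positive bandwidths,

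$$\mathrm{MISE}(\hat\alpha)\le\mu_{p-1}\,\mu_p\,V^2H^{2p-1}+\frac1{nh}\int K^2. \tag{6}$$

In particular, the FKE is $L_2$ consistent under (3).

**pf:** With $b=E\hat\alpha-\alpha$ we have $\mathrm{MISE}(\hat\alpha)=\int b^2+\int\mathrm{Var}\,\hat\alpha$. A change of variables gives

$$E\hat\alpha(x)=\int K(t)\sum_jf_j(x-h_jt)\,dt, \tag{7}$$

and Taylor's formula reads

$$f_j(x-h_jt)=\sum_{r=0}^{p-1}\frac{(-h_jt)^r}{r!}f_j^{(r)}(x)+\int_x^{x-h_jt}\frac{(x-h_jt-y)^{p-1}}{(p-1)!}\,f_j^{(p)}(y)\,dy .$$

By (5), the polynomial parts contribute exactly $\sum_jf_j(x)=\alpha(x)$ to (7). Each remainder is an integral over part of the window with endpoints $x$ and $x-Ht$. So if $W(x,t)$ is the integral of $\sum_j|f_j^{(p)}|$ over that window,

$$|b(x)|\le\int|K(t)|\,|Ht|^{p-1}\,W(x,t)\,dt. \tag{8}$$

Clearly $W\le V$. Also $\int W(x,t)\,dx=H|t|V$, since a given point lies in the window for an interval of $x$ of length $H|t|$. Inserting these two facts in (8) gives

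$$\sup|b|\le\mu_{p-1}VH^{p-1},\qquad \int|b|\le\mu_pVH^p. \tag{9}$$

By (4), $\int b^2$ is at most their product, which is the first term of (6).

For the variance, (2) is a mean of $n$ i.i.d. terms, each a convex combination by (1). Hence

$$n\,\mathrm{Var}\,\hat\alpha(x)\le E\Big(\sum_j\rho_j(x_1)K_{h_j}(x-x_1)\Big)^2\le E\sum_j\rho_j(x_1)K_{h_j}(x-x_1)^2. \tag{10}$$

Integrating over $x$, and using $\int K_{h_j}^2\le h^{-1}\int K^2$ and (1), gives the second term of (6). ∎

This completes the proof of the theorem of MPRS. The following supplement is not needed for it. It shows that consistency survives if the moments of $K$ are read only as improper integrals, or do not exist at all.

**Theorem 2:** Let $K$ be bounded and integrable with $\int K=1$, and suppose that for some $p\ge1$ each $f_j$ has a $p$th derivative which is in $L_1$. Then the FKE is $L_2$ consistent under (3).

**pf:** The variance estimate (10) used no moments, so only the bias needs attention.

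First, $\alpha$ is bounded. The Gram matrix of $1,t,\dots,t^{p-1}$ on $[0,1]$ is nonsingular, so some polynomial on $[0,1]$, extended by zero, is a kernel $L$ satisfying (5). The FKE with kernel $L$ and all bandwidths equal to 1 has mean bounded by $\sup|L|$, and has bounded bias by (9). Thus $\alpha\le M$ for some finite $M$.

Now put $\alpha_t(x)=\sum_jf_j(x-h_jt)$. This is a density bounded by $mM$. By continuity of the $f_j$, it tends to $\alpha(x)$ as $n\to\infty$, for every $x$ and $t$. From (7), $b=\int K(t)(\alpha_t-\alpha)\,dt$, so $\sup|b|\le mM\mu_0$. As in Scheffé 1947, $\int|\alpha_t-\alpha|=2\int(\alpha-\alpha_t)^+$ because both functions are densities. Therefore (4) gives

$$\int b^2\le2mM\mu_0\iint|K(t)|\,\big(\alpha(x)-\alpha_t(x)\big)^+\,dx\,dt .$$

The integrand tends to zero and is dominated by $|K(t)|\alpha(x)$, so the integral tends to zero. ∎

## 3. EXAMPLES

The bias term of (6) has order $H^{2p-1}$, while the leading term used by MPRS involves products $h_j^ph_k^p$. Two examples with $m=1$ explain the difference.

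**Example 1:** An infinite leading term.

Let $\psi$ be an infinitely differentiable density supported in $[0,1]$, and let

$$\alpha(x)=c\sum_{k\ge1}2^k\,4^{-kp}\,\psi\big(4^k(x-k)\big),$$

where $c$ makes the integral one. The $k$th summand is supported in $[k,k+4^{-k}]$, so $\alpha$ is infinitely differentiable, and

$$\int|\alpha^{(p)}|=c\sum_{k\ge1}2^{-k}\int|\psi^{(p)}|<\infty,\qquad \int(\alpha^{(p)})^2=c^2\sum_{k\ge1}\int(\psi^{(p)})^2=\infty .$$

This density satisfies the hypotheses of MPRS, yet their asymptotic MISE (their equation (21)) is infinite for every bandwidth. Their theorem therefore cannot be obtained in full from that expression. The bound (6) applies without change.

**Example 2:** The exponent in (6).

Let $K$ be as in Theorem 1, with $\int t^pK(t)\,dt\ne0$. Let $\varphi$ be the standard normal density, and estimate $\alpha(x)=\varphi(x/h)/h$ with bandwidth $h$. Then $b(x)=d(x/h)/h$, where $d=K*\varphi-\varphi$. The binomial theorem and (5) give $\int x^pd(x)\,dx=\int t^pK(t)\,dt\neq0$, so $\int d^2>0$. Since $V=h^{-p}\int|\varphi^{(p)}|$,

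$$\int b^2=\frac1h\int d^2=c\,V^2h^{2p-1}$$

with $c>0$ independent of $h$. So no bound $\int b^2\le CV^2H^q$ with $q>2p-1$ can hold for all densities and all small bandwidths with $C$ depending only on $K$. For a fixed smooth density the bias may decrease faster.

## 4. DISCUSSION

The proof of Theorem 1 uses Taylor's formula, interchange of nonnegative integrals, and convexity of the square. The double sums of MPRS do not arise: the common window removes the cross terms from the bias, and convexity removes them from the variance. Since no term is approximated, there are no remainders left to justify.

We know of no other proof written for the FKE, but two standard arguments for a single bandwidth can be adapted to it. One uses the fact that $K_h*f\to f$ in $L_2$ for $f\in L_2$ (Folland 1999, Theorem 8.14). That fact rests on Minkowski's integral inequality, continuity of translation in $L_2$ and dominated convergence, and one must first deduce $f_j\in L_2$ from the hypothesis on $f_j^{(p)}$. The other works with characteristic functions, as in Watson and Leadbetter 1963 and Hjort and Ushakov 1999. It needs Plancherel's theorem, a decay estimate for the transform of $f_j$, and then an estimate or limit of the resulting integral. Both arguments extend to all square integrable densities. Under the hypotheses of MPRS, however, the two bounds in (9) replace all of these steps, and square integrability of $\alpha$ need not be checked beforehand.

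Because (6) holds for every $n$, it says more than consistency. Under the hypotheses of Theorem 1, bandwidths all of order $n^{-1/(2p)}$ give $\mathrm{MISE}=O(n^{-1+1/(2p)})$. The filters and their number may also change with $n$ in a nonrandom way, provided $V^2H^{2p-1}\to0$ and $nh\to\infty$.

The bound involves only the largest and smallest bandwidths, so it does not replace the asymptotic MISE of MPRS as a guide to choosing the individual $h_j$ for smooth mixtures. Like their theorem, it does not cover filters or bandwidths fitted to the same sample.
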